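\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newcommand{\Tm}{T_{\min}}

\begin{document}
\title{Deterministic Scheduling of Crosspoint Buffered Switches Without Control Messages: Full Throughput, and Worst-Case Delay Bounds for Leaky-Bucket Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A crosspoint buffered switch is attractive because its ports can be scheduled separately. With one-cell buffers and no speedup, the distributed algorithm DISQUO guarantees stability for Bernoulli traffic, using randomization and control messages. We give two \emph{deterministic} algorithms for the same switch that use no control messages. The ports share a slot clock, and each sees only its own queues and the occupancy of its own crosspoint buffers. The first algorithm needs no knowledge of the traffic and $O(1)$ operations per port and slot, and it is stable for all admissible Bernoulli traffic. If each port of an $N\times N$ switch receives at most $(1-\epsilon)\ell+\sigma$ cells in any $\ell$ slots, it delays no cell by more than $O((\sigma+N^4\log^2(2N/\epsilon))/\epsilon)$. The second algorithm is given $\epsilon$ and $\sigma$. It delays no cell of such traffic by more than $(\sigma+1)2^{O(\epsilon^{-1}\log^2(2/\epsilon))}$, \emph{independently of $N$}. For $\epsilon\le1/16$ and integer $\sigma\ge4$, even a centralized offline scheduler can be forced to have delay $\sigma/(6\epsilon)$.
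\end{abstract}

\section{Introduction}
Routers and data center fabrics carry traffic that rarely follows a simple statistical model. Their schedulers should use the full capacity of the switch, bound the delay of every packet, and avoid a central arbiter.

The first two goals are well understood for centralized schedulers. Maximum weight matching achieves $100\%$ throughput \cite{te,mckeown,dai}. Collecting cells in batches and decomposing each batch into matchings gives delay bounds, both in the worst case \cite{weller} and on average \cite{neely}. These methods use the state of all the queues.

A small buffer at each crosspoint loosens the coupling between inputs and outputs. With a speedup of two or more, simple schedulers then give throughput and delay guarantees \cite{chuang,turner}. Without speedup, the distributed algorithm of \cite{gls} approaches full throughput as the buffers grow. Two-cell buffers suffice if the flow rates are known \cite{he}, or if the ports are given a common frame size computed from the backlogs \cite{chang}.

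The closest work is that of Ye, Shen and Panwar \cite{ysp,ysp2}. Their main theorem states that their algorithm DISQUO is stable for admissible Bernoulli traffic, with one-cell buffers, no speedup and $O(1)$ work per port. DISQUO adapts randomized medium access algorithms \cite{rss}. It needs the load margin and a broadcast estimate of the longest queue. Such broadcasts can be avoided in a wireless model with stochastic arrivals \cite{sst}. No delay bound is proved in \cite{ysp}, although the simulations there suggest a mean delay that does not grow with the switch size.

We build on the observation of \cite{ysp} that a crosspoint buffer can carry information implicitly, and obtain the following results. Call the traffic $(1-\epsilon,\sigma)$-\emph{regulated} if each port receives at most $(1-\epsilon)\ell+\sigma$ cells in any $\ell$ slots. Subject to this, an adversary may choose the arrivals.
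\begin{itemize}
\item The DYadic FRAme scheduler, DYFRA, has the stability and the per-slot complexity of DISQUO, without messages, randomness or knowledge of the load. Its delay bound holds for \emph{every} arrival sequence (Theorem~\ref{thm:path}). This gives stability for a class of correlated traffic, rate stability at load exactly one, and a hard delay bound for regulated traffic (Theorem~\ref{thm:stable}).
\item The three-class scheduler, TRICS, is given $\epsilon$ and $\sigma$. For regulated traffic it has a hard delay bound that does not depend on the number of ports (Theorem~\ref{thm:size}). To our knowledge, no such bound was known at all loads below one for a distributed scheduler with one-cell buffers and no speedup.
\item For $\epsilon\le1/16$ and integer $\sigma\ge4$, no scheduler can guarantee a delay below $\sigma/(6\epsilon)$ (Theorem~\ref{thm:lower}). In this range DYFRA is therefore optimal up to an absolute constant once $\sigma\ge N^4\log^2(2N/\epsilon)$, and TRICS is optimal up to a factor that depends only on $\epsilon$.
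\end{itemize}
Both algorithms differ from DISQUO, so we do not address the conjecture in \cite{ysp} about its weights. Our constants are large, and the bound for TRICS is exponential in $1/\epsilon$.

Section~\ref{sec:prelim} gives the model and the tools. Sections~\ref{sec:dyfra} and~\ref{sec:trics} present and analyze the two algorithms. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

\section{Preliminaries}
\label{sec:prelim}
Logarithms are to base two, and $c_0,c_1,c_2$ are absolute constants. Parameters introduced for one algorithm are local to its analysis.

\subsection{Crosspoint Buffered Switch}
The switch has $N$ inputs and $N$ outputs, together called \emph{ports}, and it starts empty. For each crosspoint $(i,j)$ there is a FIFO virtual output queue (VOQ) at input $i$ and a buffer $CB_{ij}$ that holds one cell.

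A slot $t=0,1,\dots$ has three parts. First, each input may \emph{write} the head cell of one VOQ to its buffer, if that buffer is empty. Next, each output may \emph{read} one cell from its column, and this cell leaves the switch. Finally, new cells arrive. As in \cite{ysp}, a cell can be written and read in the same slot, and buffer states are seen without latency.

\begin{definition}
An algorithm is \emph{message-free} if the action of a port depends only on fixed parameters, its own index, the slot number, and its observations so far. An input observes its own arrivals and which buffers of its row are full. An output observes which buffers of its column are full.
\end{definition}

In particular, there are no dummy cells, and no scheduling information is placed in headers.

\subsection{Traffic and Delay}
Time $t$ means the start of slot $t$. A cell that arrived in slot $a$ has \emph{age} $t-a$ at time $t$. Its \emph{delay} is its age at the start of the slot in which it is read. Let $Y(t)$ be the largest age in the switch at time $t$, or $0$ if the switch is empty. Then $Y(t+s)\le Y(t)+s$.

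Let $A_v(a,a')$ count the cells that arrive in slots $a,\dots,a'-1$ and have port $v$ as their input or output.

\begin{definition}
For $0<\epsilon\le1$ and $\sigma\ge0$, the traffic is $(1-\epsilon,\sigma)$-\emph{regulated} \cite{cruz} if, for all $v$ and $a\le a'$,
\[
A_v(a,a')\le(1-\epsilon)(a'-a)+\sigma .
\]
\end{definition}

The traffic is \emph{admissible Bernoulli} if it is i.i.d.\ over slots and the number of cells for each port in a slot is a sum of independent indicators with total mean below one. The switch is \emph{stable} if the expected number of cells in it is bounded over time. This implies stability as defined in \cite{ysp}.

\subsection{Classical Tools}
\begin{property}[K\"onig]
\label{p:konig}
A nonnegative integer $N\times N$ matrix whose row and column sums are at most $d$ is a sum of $d$ matchings. Such a decomposition, listed with multiplicities, can be found in $O(N^4)$ operations.
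\end{property}
The operation count comes from the usual method. Pad the matrix to equal line sums, repeatedly subtract a multiple of a perfect matching, and use one augmenting path for each entry that vanishes.

\begin{property}[Earliest deadline first \cite{horn}]
\label{p:edf}
Suppose unit jobs must be served within given time windows, in a given set of available slots. If no interval contains more windows than available slots, then serving the released job with the earliest deadline (EDF) meets all deadlines.
\end{property}

\begin{property}[Chernoff]
\label{p:chernoff}
If $X$ is a sum of independent indicators, $EX\le\mu$ and $0<\delta\le1$, then $\Pr\{X\ge EX+\delta\mu\}\le e^{-\delta^2\mu/3}$.
\end{property}

\subsection{Implicit Message Passing}
The timing of packets can carry information \cite{av}. The next lemma is a two-way form of the signaling in \cite{ysp}.

\begin{lemma}
\label{lem:round}
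Consider a set of crosspoints, at most $D$ per port, with empty buffers and nonempty VOQs. If their ports start together, one bit can be passed in each direction across each crosspoint in $4D$ slots. This \emph{round} delivers one cell from each VOQ and leaves the buffers empty.
\end{lemma}
\begin{IEEEproof}
Use four windows of $D$ slots. The input writes in the first window to send $0$ and in the second to send $1$. The output reads in the third to send $0$ and in the fourth to send $1$.
\end{IEEEproof}

Every bit consumes a real cell, so a crosspoint without traffic cannot signal. Both algorithms must cope with this restriction.

\section{DYFRA: A Message-Free Algorithm for Arbitrary Traffic}
\label{sec:dyfra}
DYFRA serves old cells in batches, as in \cite{weller,neely,chang}. Ports that are not linked by backlogged crosspoints cannot agree on a frame length. We let them choose different lengths, and align the frames so that they meet again.

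\subsection{DYFRA Scheduling Algorithm}
Let $h(T)=c_0N^4\log^2T$, where $c_0$ is a large integer. Let $\Tm\ge4$ be the least power of two such that $h(T)\le T$ for all powers of two $T\ge\Tm$. These powers are the \emph{frame lengths}.

Each port divides time into its own frames $[t,t+T)$, where $T$ divides $t$. It is \emph{free} at $t$ if one of its frames starts at $t$. The \emph{batch} of such a frame consists of the cells present at time $t$. After Step~1 below, a crosspoint is \emph{live} if both its ports were free at $t$ and its VOQ still holds a batch cell.

In a \emph{broadcast}, each input supplies a word. Each port receives exactly the words of the inputs in its connected component, in the graph of crosspoints that are live when the broadcast ends.

\medskip
\noindent{\bf DYFRA, at a port that is free at time $t$}
\smallskip\hrule\smallskip
\begin{enumerate}
\item \emph{Probe.} In the first $N$ slots, an input writes a batch cell to every empty buffer for which it has one. In the next $N$ slots, an output empties its column.
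\item \emph{Length.} Set $T=\Tm$. Each input broadcasts whether one of its live VOQs holds a cell whose age at time $t$ was at least $6T$. If some answer received is yes and $2T$ divides $t$, double $T$ and repeat the broadcast. Otherwise $T$ is final.
\item \emph{Cut-off.} Set $\theta=t-16T$ and ${\bf X}=0$. For $s=8T,4T,\dots,1$, run the following test. Each input broadcasts, for each live VOQ, the number of its cells that arrived before $\theta+s$, capped at $T$. If all line sums of the received matrix are at most $T-h(T)$, store it as ${\bf X}$ and add $s$ to $\theta$.
\item \emph{Service.} Decompose ${\bf X}$ into $T-h(T)$ matchings by a fixed rule, and use them in the last $T-h(T)$ slots of the frame. On each matched crosspoint that was live after Step~3, a batch cell, if one remains, is written and read at once.
\end{enumerate}
\smallskip\hrule

\subsection{Distributed Implementation}
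\begin{lemma}
\label{lem:impl}
DYFRA has a deterministic message-free implementation in which Steps 1--3 take at most $h(T)$ slots. The two ports of a live crosspoint execute the same step, with the same $T$, $\theta$ and ${\bf X}$. Each port performs $O(1)$ word operations per slot, besides recording the arrival slot of each new cell.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:impl}.
\end{IEEEproof}

\subsection{Progress of the Frames}
We first describe when a frame can miss a cell.

\begin{lemma}
\label{lem:frame}
Let $z$ be a cell present at time $t$ whose two ports are free at $t$. Suppose $z$ is still in the switch when the first of their two frames ends. Then these frames have the same length $T$, and:
\begin{itemize}
\item[(a)] $T\ge T'$ for every frame length $T'$ that divides $t$ and is at most one third of the age of $z$ at time $t$.
\item[(b)] If $z$ arrived before an integer $\theta^*\in(t-16T,t)$, then some port has more than $T-h(T)$ cells that are present at $t$, arrived before $\theta^*$, and have both ports free at $t$.
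\end{itemize}
\end{lemma}
\begin{IEEEproof}
A cell in the buffer of this crosspoint is read before the current step ends. Hence $z$ never left its VOQ, the crosspoint stayed live, and its ports agree by Lemma~\ref{lem:impl}. While $T<T'$ in Step~2, the cell $z$ causes another doubling. This gives (a).

Suppose (b) fails. Then every test with $\theta+s\le\theta^*$ succeeds. Before the first test $\theta+2s>\theta^*$. If this holds before a test, then $\theta+s>\theta^*$ holds after it, whether it succeeds or fails. So the final $\theta$ is at least $\theta^*$.

No entry of a stored matrix is capped, because $T>T-h(T)$. The final ${\bf X}$ therefore counts $z$ and all cells ahead of it, and Step~4 delivers $z$. This is a contradiction.
\end{IEEEproof}

For the analysis, put $t_0=0$ and $t_{r+1}=t_r+T_r$. Here $T_r$ is the largest frame length that divides $t_r$ and is at most $Y(t_r)/3$, or $\Tm$ if there is none.

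\begin{lemma}
\label{lem:progress}
For every $r$, all ports are free at $t_r$, and $Y(t_r)<7T_r$. Suppose further that $T_r>\Tm$, that $\ell\le3T_r/4$ is a positive integer, and that
\begin{equation}
\label{eq:fit}
A_v(a,a+\ell)\le T_r/2-h(T_r)
\end{equation}
for all $v$ and all $a\ge0$ with $t_r-7T_r\le a\le t_r-\ell$. Then
\[
Y(t_{r+1})\le Y(t_r)+T_r-2\ell .
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{ap:progress}.
\end{IEEEproof}

\subsection{System Stability}
We measure the bursts before time $t$, discounting those that ended long ago. For $0<\epsilon\le1$ let $\gamma=\epsilon^2/144$, and let $\sigma_\epsilon(t)$ be the maximum of
\[
A_v(a,a')-(1-\epsilon)(a'-a)-\gamma(t-a')
\]
over all ports $v$ and $0\le a\le a'\le t$. Then $\sigma_\epsilon(t)\ge0$ and $\sigma_\epsilon(t+s)\ge\sigma_\epsilon(t)-\gamma s$.

\begin{thm}
\label{thm:path}
Under DYFRA, for every arrival sequence, every $\epsilon\in(0,1]$ and every $t$,
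\[
Y(t)\le\frac{120\,\sigma_\epsilon(t)+c_1N^4\log^2(2N/\epsilon)}{\epsilon}.
\]
\end{thm}
\begin{IEEEproof}
Choose $H=O(N^4\epsilon^{-1}\log^2(2N/\epsilon))$ so that $H>\Tm$ and $h(T)+1\le\epsilon T/16$ for all $T\ge H$. Put $Z(t)=H+8\sigma_\epsilon(t)/\epsilon$. Then
\begin{equation}
\label{eq:Z}
Z(t+s)\ge Z(t)-\epsilon s/18 .
\end{equation}
We show by induction that $Y(t_r)\le9Z(t_r)$. This holds for $r=0$. Write $T=T_r$.

If $T<Z(t_r)$, then $Y(t_{r+1})<8T$ by Lemma~\ref{lem:progress}, while $9Z(t_{r+1})\ge8.5T$ by (\ref{eq:Z}).

If $T\ge Z(t_r)$, take $\ell=\lceil(1+\epsilon/2)T/2\rceil\le3T/4$. The left side of (\ref{eq:fit}) is at most
\begin{align*}
&(1-\epsilon)\ell+7\gamma T+\sigma_\epsilon(t_r)\\
&\quad\le\frac T2-\frac{\epsilon T}4+1+\frac{\epsilon T}{16}+\frac{\epsilon T}8\le\frac T2-h(T).
\end{align*}
By Lemma~\ref{lem:progress}, $Y$ falls by at least $\epsilon T/2$. By (\ref{eq:Z}), $9Z$ falls by at most this amount. The induction is complete.

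Finally, $T_r\le\max\{\Tm,Y(t_r)/3\}\le3Z(t_r)$. For $t_r\le t<t_{r+1}$ we get $Y(t)\le12Z(t_r)$ and $Z(t)\ge\frac56Z(t_r)$. Thus $Y(t)\le15Z(t)$.
\end{IEEEproof}

\begin{thm}
\label{thm:stable}
DYFRA has the following properties.
\begin{itemize}
\item[(a)] For $(1-\epsilon,\sigma)$-regulated traffic, every cell has delay at most $(120\sigma+c_1N^4\log^2(2N/\epsilon))/\epsilon$.
\item[(b)] Suppose there are $\epsilon\in(0,1/2]$ and $\eta,C>0$ such that
\[
\Pr\{A_v(a,a')>(1-2\epsilon)(a'-a)+x\}\le Ce^{-\eta x}
\]
for all $v$, $a\le a'$ and $x\ge0$. Then $Y(t)$ and the backlog have exponential tails, uniformly in $t$. In particular, the switch is stable for all admissible Bernoulli traffic.
\item[(c)] If $A_v(0,t)/t$ converges to a limit of at most $1$ for each port $v$, then $Y(t)$ and the backlog are $o(t)$.
\end{itemize}
\end{thm}
The hypothesis in (b) is exponentially bounded burstiness \cite{yaron}. It requires no independence.

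\begin{IEEEproof}
(a) Here $\sigma_\epsilon(t)\le\sigma$.

(b) A union bound over $v$, $\ell=a'-a$ and $s=t-a'$ gives
\[
\Pr\{\sigma_\epsilon(t)>x\}\le2NC\sum_{\ell,s\ge0}e^{-\eta(x+\epsilon\ell+\gamma s)} .
\]
The backlog of port $v$ is at most $A_v(t-Y(t),t)\le Y(t)+\sigma_\epsilon(t)$. Now apply Theorem~\ref{thm:path}.

For Bernoulli traffic, write the largest port load as $1-3\epsilon$. Since $e^\epsilon-1\le\epsilon+\epsilon^2$, we have $Ee^{\epsilon A_v(a,a')}\le e^{\epsilon(1-2\epsilon)(a'-a)}$. So the hypothesis holds with $\eta=\epsilon$ and $C=1$.

(c) We have $A_v(a,a')\le a'-a+o(t)$ uniformly in $a\le a'\le t$. Fix $\eta\in(0,1)$ and let $r$ be large. If $T_r\ge\eta t_r$, then (\ref{eq:fit}) holds with $\ell=\lceil(1-\eta)T_r/2\rceil$, so $Y(t_{r+1})\le Y(t_r)+\eta T_r$. Otherwise $Y(t_{r+1})<8\eta t_r$.

It follows that $Y(t_r)\le8\eta t_r+O(1)$. Between $t_r$ and $t_{r+1}$ we have $Y\le\frac43Y(t_r)+\Tm$. Since $\eta$ is arbitrary, $Y(t)=o(t)$, and hence $A_v(t-Y(t),t)=o(t)$.
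\end{IEEEproof}

\section{TRICS: A Delay Bound Independent of the Switch Size}
\label{sec:trics}
We now remove the dependence on $N$. A port can then neither visit all its crosspoints within a frame nor hear from distant ports. TRICS sorts the crosspoints by how much signaling their cells can pay for. \emph{Large} crosspoints negotiate matchings. \emph{Medium} crosspoints encode a deadline in the slot at which each cell is written. \emph{Small} crosspoints do not signal.

Throughout this section, the traffic is $(1-\epsilon,\sigma)$-regulated and the ports know $\epsilon$ and $\sigma$.

\subsection{Frames and Classes}
Let $\langle x\rangle$ be the least power of two that is at least $x$. Put
\begin{gather*}
k=\langle64/\epsilon\rangle,\qquad P=k^{2k+1},\\
\Delta=\big\langle\max\{2\sigma/\epsilon,\ 2^{c_2k\log^2k}\}\big\rangle,\qquad F=P\Delta/k .
\end{gather*}
The time structure uses
\begin{gather*}
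\Lambda=\langle\log(P\Delta)\rangle,\quad q=2k\Lambda,\quad b=4k^2\Lambda,\\
B=bq,\qquad n=\Delta/B,
\end{gather*}
and the negotiation uses
\begin{gather*}
D=kPB,\quad L=\log(kD),\quad u=\Delta/2^L,\\
\kappa=\langle kL\rangle,\quad S=(2\kappa)^L,\quad R=8\kappa^22^LSP .
\end{gather*}
None of these depends on $N$. Since $k\le L=O(k\log k+\log\log\Delta)$,
\begin{align*}
\log(4k^2RB)&=O(L\log L)\\
&=O\big(k\log^2k+(\log\log\Delta)^2\big).
\end{align*}
We fix $c_2$ so large that this is at most $\log\Delta$, that is,
\begin{equation}
\label{eq:par}
4k^2R\le n .
\end{equation}
All these parameters are then integers, and all except $L$ are powers of two.

A \emph{period} has $(1+32/k)\Delta$ slots, and a \emph{frame} has $P$ periods. All ports use the same frames. The cells that arrive in one frame form a batch, which is served in the next frame.

Let $m_e^p$ count the batch cells of crosspoint $e$ from period $p\in\{0,\dots,P-1\}$. Since $32/k\le\epsilon/2$ and $\sigma\le\epsilon\Delta/2$,
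\begin{equation}
\label{eq:load}
\sum_{e\ni v}m_e^p\le\Delta\quad\text{for all ports $v$ and all $p$.}
\end{equation}

\begin{definition}
Let $M_e=\sum_pm_e^p$. The crosspoint $e$ is \emph{small} if $M_e\le k$, \emph{medium} if $k<M_e\le n/k$, and \emph{large} if $M_e>n/k$.
\end{definition}

By (\ref{eq:load}), a port has at most $F$ medium and at most $D$ large crosspoints. Each medium crosspoint sets one cell aside for signaling, and we reduce its first positive $m_e^p$ by one. The plans below concern only numbers of cells. A write always takes the head of the VOQ.

Define the density $x_e(\tau)=m_e^p/n$ for real $\tau\in[pn,(p+1)n)$, and let it be zero outside $[0,Pn)$. Let $x_v^{\rm sm}$, $x_v^{\rm md}$ and $x_v^{\rm lg}$ be its sums over the three classes at port $v$. Then
\begin{equation}
\label{eq:dens}
x_v^{\rm sm}+x_v^{\rm md}+x_v^{\rm lg}\le B .
\end{equation}

\subsection{TRICS Scheduling Algorithm}
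The \emph{position} of a slot is its index within the current phase, modulo $q$. A \emph{block} consists of $(1+10/k)b$ groups of $q$ consecutive slots.

\medskip
\noindent{\bf TRICS, in each frame}
\smallskip\hrule\smallskip
\begin{itemize}
\item \emph{Phase I} ($F$ slots). The large crosspoints run $R$ rounds of Lemma~\ref{lem:round} to compute matchings.
\item \emph{Phase II} ($3F$ slots). Each medium crosspoint $e$ has a label $a_e\in\mathbb Z_q$, chosen by its input. Its signaling cell is written in the first $2F$ slots, at position $a_e$. The outputs empty their columns in the last $F$ slots.
\item \emph{Phase III} ($(1+2/k)Pn$ blocks, numbered from $0$). In each of the first $Pn$ blocks, the first $b$ groups carry one matching each. In every slot of such a group, each matched crosspoint passes a batch cell, if one remains. The cell is written and read at once.

An input writes its medium cells in slots not reserved by the matchings. It writes its small cells by EDF in the slots left over. An output reads medium and small cells by EDF in its unreserved slots.
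\item \emph{Phase IV} ($6F$ slots). Each input writes a batch cell whenever it can, and each output reads whenever it can.
\end{itemize}
\smallskip\hrule\medskip

Phase III takes at most $P\Delta+13F$ slots, so the four phases fit in the frame of $P\Delta+32F$ slots. An output recognizes its large crosspoints in Phase~I. It recognizes its medium crosspoints, with their labels, in Phase~II. We now specify the matchings, the medium writes and the EDF windows. A window $[\alpha,\alpha+w)$ consists of blocks $\alpha,\dots,\alpha+w-1$.

\subsection{Large Crosspoints}
We color edges by repeatedly halving the degrees \cite{gabow}. A local halving step that discards some edges is known from Ha\'n\'ckowiak, Karo\'nski and Panconesi \cite{hkp} and Fischer \cite{fischer}. We need the loss to be small at \emph{every} crosspoint, so we move the discarded edges over time.

\begin{lemma}
\label{lem:split}
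Let $G$ be a multigraph between inputs and outputs in which the ends of each edge can exchange one bit per step. In $7\kappa^2$ steps, the ports can deterministically compute edge-disjoint subgraphs $G_0^s,G_1^s$ for every $s\in\{1,\dots,\kappa\}$ such that:
\begin{itemize}
\item each port $v$ has degree at most $\lceil\deg_G(v)/2\rceil$ in each subgraph;
\item each edge is missing from $G_0^s\cup G_1^s$ for at most one $s$.
\end{itemize}
Both ends of an edge know which subgraphs contain it.
\end{lemma}

\begin{lemma}
\label{lem:large}
Phase I can compute $b$ matchings for each block $\beta<Pn$ such that:
\begin{itemize}
\item[(a)] port $v$ is matched in at most $1+x_v^{\rm lg}(\beta)/q$ groups of block $\beta$;
\item[(b)] each large $e$ is matched in at least $(1-1/k)m_e^p-u$ slots of the blocks $[pn,(p+1)n)$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}[Proofs]
See Appendices~\ref{ap:split} and~\ref{ap:large}.
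\end{IEEEproof}

\subsection{Medium Crosspoints}
Medium cells are spread evenly, as in rate-based scheduling \cite{he}, although here the output does not know the rates. Besides $a_e$, the input chooses an offset $\phi_e\in\{0,\dots,n-1\}$. The cells of $e$ get the nominal times
\[
\tau=pn+\frac{rn+\phi_e}{m_e^p},\qquad0\le r<m_e^p,\quad 0\le p<P,
\]
and each is written in block $\lfloor\tau\rfloor$. Consecutive nominal times $\tau<\tau'$, even in different periods, satisfy
\begin{equation}
\label{eq:unit}
\int_\tau^{\tau'}x_e=1 .
\end{equation}
Since $x_e\le1/k$, the number $g=\lfloor\tau'\rfloor-\lfloor\tau\rfloor-1$ of blocks between the two writes is at least $k-1$. Let
\[
\mathcal W=\{y2^z:1\le y<2k,\ 0\le z<\Lambda\}\cup\{\infty\},
\]
with $y,z$ integers. As $|\mathcal W|\le q$, we can fix an injection $\chi:\mathcal W\to\mathbb Z_q$.

The cell at $\tau$ is assigned the largest $w\in\mathcal W$ with $w\le g$. Keeping the leading $1+\log k$ binary digits of $g<2^\Lambda$ shows that
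\begin{equation}
\label{eq:w}
k-1\le w\le g\le(1+1/k)w .
\end{equation}
The last cell of $e$ is assigned $w=\infty$.

Each cell is written at position $a_e+\chi(w)$. The output subtracts the label and recovers $w$. If the write occurs in block $\beta$, the output uses the window $[\beta+1,\beta+1+w)$, which closes before the next write. A cell with $w=\infty$ is left for Phase~IV.

This code costs almost no capacity, provided that the input uses all positions evenly.

\begin{lemma}
\label{lem:medium}
Each input $i$ can deterministically choose its labels and offsets so that:
\begin{itemize}
\item[(a)] each label is used at most $2F/q$ times;
\item[(b)] at most $x_i^{\rm md}(\beta)/q+b/k$ medium writes have any given block $\beta$ and position.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Choose all $a_e$ and $\phi_e$ independently and uniformly. As $r$ and $\phi_e$ vary, $rn+\phi_e$ takes each value in $\{0,\dots,m_e^pn-1\}$ once. Also, $e$ has at most one write per block. So $e$ writes in block $\beta$ with probability $x_e(\beta)$. Given $\phi_e$, the position of this write is uniform.

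The count in (b) is thus a sum of independent indicators with mean $x_i^{\rm md}(\beta)/q\le b$. By Property~\ref{p:chernoff}, it is too large with probability at most $e^{-b/(3k^2)}=e^{-4\Lambda/3}$. The same bound holds in (a), taking $\mu=F/q\ge b$ and $\delta=1$.

There are $q+Pnq\le2^\Lambda$ conditions, so some choice satisfies all of them. The input knows its whole batch, and takes the first such choice in a fixed order.
\end{IEEEproof}

Derandomizing a schedule at the source of the traffic also appears in \cite{afgz}.

\subsection{Small Crosspoints}
A small crosspoint needs at most $2k$ operations, alternately writes and reads. We give them geometrically growing windows, in the spirit of hop-by-hop bounds in adversarial queueing \cite{aqt}. Put
\[
W_h=nk^h,\qquad U_h=W_1+\dots+W_h,\qquad U_0=0 .
\]
Then $U_{h-1}\le2W_h/k$. Let the $r$-th batch cell of the crosspoint come from period $p_r$. Its window at the input is
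\[
[\,p_rn+U_{2r-2},\ p_rn+U_{2r-1}).
\]
If it is written in block $\beta$, its window at the output is $[\beta+1,\beta+1+W_{2r})$. The output finds $r$ by counting.

The output window closes by $p_rn+U_{2r}$, hence before the input window of the next cell opens. All these windows close by $Pn+U_{2k}\le(1+2/k)Pn$, within Phase~III.

\subsection{Delay Guarantee}
The reason that EDF succeeds is the same for both classes: each window lies close to one unit of the arrival density.

\begin{lemma}
\label{lem:back}
Let $0\le x(\tau)\le B$ be constant on each interval $[\beta,\beta+1)$, $\beta\in\mathbb Z$. Suppose a port has at least $x(\beta)+8B/k$ available slots in each block $\beta$. Suppose each job $J$, with window $[\alpha,\alpha+w)$, can be given a function $f_J\ge0$ of integral one supported in
\[
[\,\alpha-4w/k,\ \alpha+w+4w/k\,],
\]
such that $\sum_Jf_J\le x$. Then EDF meets all deadlines.
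\end{lemma}
\begin{IEEEproof}
Take an interval $I$ of $\ell$ blocks. If the window of $J$ lies in $I$, then $f_J$ is supported within distance $4\ell/k$ of $I$. There are therefore at most $\sum_{\beta\in I}x(\beta)+8B\ell/k$ such jobs. Apply Property~\ref{p:edf}.
\end{IEEEproof}

\begin{thm}
\label{thm:size}
For every $\epsilon\in(0,1]$ and $\sigma\ge0$, TRICS with these parameters is deterministic and message-free. For every $N$ and every $(1-\epsilon,\sigma)$-regulated arrival sequence, every cell has delay at most
\[
3P\Delta\le(\sigma+1)\,2^{O(\epsilon^{-1}\log^2(2/\epsilon))},
\]
where the implied constant is absolute.
\end{thm}
\begin{IEEEproof}
Two frames last at most $3P\Delta$ slots. By induction over frames, it suffices to show that a frame that starts with empty buffers delivers its whole batch. Phases I and II are feasible by Lemmas~\ref{lem:large} and~\ref{lem:medium}(a), and they leave the buffers empty.

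\emph{Capacity in Phase III.} A block has $(1+10/k)b$ slots at each position. By Lemmas~\ref{lem:large}(a) and~\ref{lem:medium}(b) and by (\ref{eq:dens}), the large and medium writes of an input need at most $b+1+b/k$ of them. So they fit.

Since $q\le B/k$, input $i$ has at least $x_i^{\rm sm}(\beta)+8B/k$ slots left in block $\beta$. Likewise, output $j$ has at least $x_j^{\rm sm}(\beta)+x_j^{\rm md}(\beta)+8B/k$ unreserved slots.

\emph{Deadlines.} For the write or the read of a small cell from period $p$, let $f_J=1/n$ on $[pn,(p+1)n)$. Its window has some length $W_h\ge n$ and starts between $pn$ and $pn+U_{h-1}\le pn+2W_h/k$. So $f_J$ has the support required in Lemma~\ref{lem:back}.

For the read of a medium cell with finite $w$, let $f_J=x_e$ on $[\tau,\tau')$. Its integral is one by (\ref{eq:unit}). With $\alpha=\lfloor\tau\rfloor+1$, (\ref{eq:w}) gives
\[
\tau\ge\alpha-\frac{4w}k,\qquad\tau'<\alpha+g+1\le\alpha+w+\frac{4w}k .
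\]
These functions sum to at most $x_i^{\rm sm}$ at input $i$, and to at most $x_j^{\rm sm}+x_j^{\rm md}$ at output $j$. By Lemma~\ref{lem:back}, EDF meets all deadlines generated by the planned writes.

\emph{No write is blocked.} The planned writes do not depend on the actions of the outputs in Phase~III. Consider the first planned write that finds its buffer full. Until then the outputs have seen exactly the planned writes, so they have met all deadlines. But the preceding cell of this crosspoint was either read at once or had a window that has closed. This is a contradiction.

\emph{Phase IV.} By Lemma~\ref{lem:large}(b), a port has at most $P\Delta/k+PDu=2F$ large cells left. It also has at most $F$ last cells of medium crosspoints. While a crosspoint has a batch cell, in every slot its input writes some cell or its output reads some cell. These two ports have at most $6F$ operations left in total. Hence Phase~IV clears the batch.
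\end{IEEEproof}

\subsection{Discussion}
The two algorithms have different strengths. DYFRA needs no parameters and covers all arrival sequences, but its overhead grows with $N$. TRICS has no such overhead, but its guarantee applies only to traffic that obeys the stated constraint. We also make no $O(1)$ complexity claim for TRICS, since Lemma~\ref{lem:medium} uses a finite search.

\section{A Lower Bound on the Delay}
\label{sec:lower}
An output-queued switch has delay $O(\sigma+1)$ for regulated traffic. With one-cell buffers and no speedup, a further factor $1/\epsilon$ is unavoidable.

\begin{thm}
\label{thm:lower}
Let $N\ge2$ and $0<\epsilon\le1/16$, and let $\sigma\ge4$ be an integer. There is a $(1-\epsilon,\sigma)$-regulated sequence, with at most one arrival per input and slot, on which every schedule delays some cell by more than $\sigma/(6\epsilon)$.
\end{thm}
\begin{IEEEproof}
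Put $\rho=1-\epsilon$, $g=\sigma-1$ and $m=\lceil\rho(g-1)/(2\epsilon)\rceil-1$. Then
\[
m-g\ge\frac{\rho(\sigma-2)}{2\epsilon}-\sigma\ge\frac{11\sigma}{64\epsilon}>\frac{\sigma}{6\epsilon}.
\]
Input $1$ receives its cell number $r\ge0$ in slot $a_r=\lfloor r/\rho\rfloor$. This cell is for output $2$ if $r\bmod2m<g$, and for output $1$ otherwise. Input $2$ receives a cell for output $1$ in slot $a_r$ whenever $m\le r\bmod2m<m+g$.

In any $\ell$ slots, input $1$ receives at most $\rho\ell+1$ cells. Input $2$ and output $2$ receive no more than input $1$. Output $1$ receives at most $g$ more, because the bursts on $(1,2)$ and $(2,1)$ alternate. So the traffic is regulated.

Suppose all delays are at most $m-g$, and let $I_l=[a_{lm},a_{(l+1)m})$. The burst that starts $I_l$ leaves within $I_l$. For odd $l$, only output $1$ reads during $I_l$, so at most $|I_l|$ cells leave. For even $l$, every cell that leaves was written by input $1$ during $I_l$ or was already in $CB_{11}$, so at most $|I_l|+1$ leave.

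In the first $2J$ intervals, $(2m+g)J$ cells arrive and at most $(2m/\rho+1)J$ leave. Since $2m\epsilon/\rho<g-1$, the backlog is unbounded. This contradicts the assumed delay bound.
\end{IEEEproof}

\section{Conclusion}
\label{sec:concl}
A crosspoint buffered switch with one-cell buffers and no speedup can achieve full throughput without control messages or randomness. For regulated traffic, DYFRA bounds the delay of every cell, with the optimal order $\sigma/\epsilon$ at high load and for sufficiently large bursts. When the load and burst bounds are known, TRICS gives a delay bound that holds for all switch sizes. It remains open whether a deterministic size-independent bound can be polynomial in $1/\epsilon$, and whether it can be obtained without knowing $\epsilon$ and $\sigma$.

\appendix
\subsection{Proof of Lemma \ref{lem:impl}}
\label{ap:impl}
\begin{IEEEproof}
\emph{Broadcast.} For words of $w$ bits, use $K=1+N(2N+w)$ rounds of Lemma~\ref{lem:round}, with windows of $N$ slots. A live crosspoint takes part in every round as long as it has a batch cell. In the first round, its input signals whether it had more than $K$ batch cells. These are exactly the crosspoints that stay live, and only their bits are used afterwards.

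Each input index in turn then gets $2N+w$ rounds. That input sends a $1$ followed by its word. Every other port sends zeros until it first receives a $1$. It then picks one crosspoint on which this happened, and copies that stream to all its crosspoints with a delay of one round. Distances are below $2N$, so the word reaches exactly the component of the input.

\emph{Consistency.} We maintain two invariants by induction on time. First, the ports of a crosspoint that is live at the start of a broadcast, or of Step~4, execute it together with the same variables. Second, outside Step~1 a port touches only such crosspoints.

By these invariants, an output that is not free at $t$ does not read the probe of an input that is free at $t$. If a VOQ of a free input still has a batch cell after Step~1, its buffer was full after the first $N$ slots. This buffer is now empty exactly when the output is free. So inputs know their live crosspoints.

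Likewise, an input that is not free at $t$ does not write to a free output during the first broadcast, which ends before $t+\Tm$. So free outputs learn their live crosspoints in its first round. Both ends know which crosspoints stay live after each broadcast. The ports of such a crosspoint have received the same words, so they make the same decision. This preserves the invariants.

\emph{Cost.} There are $O(\log T)$ broadcasts with $w=O(N\log T)$, taking $O(N^3\log^2T)$ slots in total. To bound the work per slot, insert pauses whose lengths depend only on $N$ and the current $T$. We assume that a machine word can hold a slot number or a queue index.

A pause of $O(N)$ slots after each window lets a port scan its buffers and prepare the next window. A pause of $O(N\log T)$ slots before a test lets an input obtain its counts, by binary search among the first $T$ arrival times of each VOQ. Evaluating a test takes $O(N^2)$ operations, and the decomposition takes $O(N^4)$ by Property~\ref{p:konig}. The total is at most $h(T)$ when $c_0$ is large.
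\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem:progress}}
\label{ap:progress}
\begin{IEEEproof}
\emph{Free ports.} A frame of length $T>\Tm$ can start at $t$ only if $T$ divides $t$ and $Y(t)\ge3T$. So frames starting at $t_r$ have length at most $T_r$. A frame starting strictly between $t_r$ and $t_{r+1}$ ends by $t_{r+1}$, because its length is a power of two dividing its start. By induction, all ports are free at each $t_r$.

\emph{The bound $Y(t_r)<7T_r$.} We use induction and may assume $Y(t_r)\ge6T_r$. Then $r\ge1$, and by maximality $t_r$ is an odd multiple of $T_r$. Since $T_{r-1}$ divides $t_r$, we have $T_{r-1}\le T_r$.

If $T_{r-1}<T_r$, then $Y(t_r)<8T_{r-1}\le4T_r$. If $T_{r-1}=T_r$, then $2T_r$ divides $t_{r-1}$. Maximality then gives $Y(t_{r-1})<6T_r$, so $Y(t_r)<7T_r$.

\emph{Progress.} Write $t=t_r$, $T=T_r$ and $\theta_l=t-Y(t)+l\ell$ for $l=0,1,2$. Since $3T\le Y(t)<7T$,
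\[
t-7T<\theta_0<\theta_1<\theta_2\le t-3T/2 .
\]
Call a cell \emph{old} if it is present at $t$ and arrived before $\theta_2$. By (\ref{eq:fit}), a port has at most $T/2-h(T)$ old cells from each of $[\theta_0,\theta_1)$ and $[\theta_1,\theta_2)$, and it has no others. It suffices to show that all old cells leave before $t+T$, since then $Y(t+T)\le t+T-\theta_2$.

Call an old cell a \emph{survivor} if it is still present when the first of the two frames that its ports start at $t$ ends. By Lemma~\ref{lem:frame}(a), these frames have a common length, which is $T$ or $T/2$. Part (b) with $\theta^*=\theta_2$ excludes the length $T$. Part (b) with $\theta^*=\theta_1$ then shows that every survivor arrived in $[\theta_1,\theta_2)$.

Both ports of a survivor are free at $t'=t+T/2$. Conversely, an old cell present at $t'$ with both ports free is a survivor. So each port has at most $T/2-h(T)\le T/2-h(T/2)$ such cells.

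Frames starting at $t'$ have length at most $T/2$. If a survivor were still present at $t+T$, Lemma~\ref{lem:frame}(a), applied at $t'$, would make its frames exactly $T/2$ long. Part (b) with $\theta^*=\theta_2>t'-8T$ would then contradict the count above.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem:split}}
\label{ap:split}
\begin{IEEEproof}
Each port $v$ divides its edges among $\lceil\deg_G(v)/2\rceil$ virtual nodes of degree at most two. This turns $G$ into disjoint paths and cycles. Initially, orient all edges from inputs to outputs. A node of degree two is a \emph{source} if both its edges leave it, and a \emph{sink} if both enter it. Sources and sinks are called \emph{walls}. They alternate along each path or cycle.

We first separate the walls, following \cite{hkp,fischer}. In stage $h=1,\dots,2\kappa$, each source sends a pulse along both its edges. Nodes that are not walls relay the pulses for $h$ steps. A sink that receives a pulse in step $h$ picks one such pulse and returns it, reversing the $h$ edges on its way. The stage takes $2h$ steps and creates no new wall.

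We claim that after stage $h$, consecutive walls are more than $h$ edges apart. Before the stage they are at least $h$ apart, by induction. If two of them are exactly $h$ apart, one is a sink that receives a pulse. An edge entering a sink is reversed only by that sink. So exactly one of its two edges is reversed, and it ceases to be a wall. This proves the claim.

Each remaining wall now picks one direction. With one more pulse it numbers the next $\kappa$ edges $1,\dots,\kappa$, stopping early if the path ends. Walls are more than $2\kappa$ apart, so these stretches share no node. For a given $s$, reverse the edges numbered below $s$ and delete those numbered $s$. No wall remains, so each virtual node has at most one entering and one leaving edge.

Let $G_0^s$ consist of the remaining edges directed toward outputs, and $G_1^s$ of those directed toward inputs. The degree bound follows, and an edge is deleted only when $s$ is its number. The number of steps is $2\kappa(2\kappa+1)+\kappa\le7\kappa^2$.
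\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem:large}}
\label{ap:large}
\begin{IEEEproof}
Fix a period $p$. Let $G$ have $\lfloor m_e^p/u\rfloor$ numbered parallel edges for each large $e$. Its degrees are at most $2^L$ by (\ref{eq:load}).

For a sequence $(s_1,\dots,s_L)\in\{1,\dots,\kappa\}^L$, split $G$ recursively by Lemma~\ref{lem:split}, using $s_l$ for all splits at level $l$. The $2^L$ leaves are matchings. List them from left to right, and concatenate the lists of all sequences in a fixed order. This gives $S$ matchings. By (\ref{eq:par}), $S$ divides $nb$. Repeat the list $nb/S$ times, and assign $b$ consecutive matchings to each block of $[pn,(p+1)n)$.

(a) The matchings of a block $\beta$ are the leaves below one node at depth $L-\log b$. At this node, port $v$ has degree at most
\[
\left\lceil\frac{b\deg_G(v)}{2^L}\right\rceil\le1+\frac{b\,n\,x_v^{\rm lg}(\beta)}{u2^L}=1+\frac{x_v^{\rm lg}(\beta)}q .
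\]

(b) Given $s_1,\dots,s_{l-1}$, an edge is deleted at level $l$ for at most one value of $s_l$. It therefore reaches a leaf for at least a fraction $1-L/\kappa\ge1-1/k$ of the sequences. Each matching lasts $q$ slots, so the edge gets at least
\[
(1-1/k)\,\kappa^L\cdot\frac{nb}S\cdot q=(1-1/k)u
\]
slots. Summing over the parallel edges of $e$ gives (b).

It remains to count rounds. For each period, the inputs first send the multiplicities in $L+1$ rounds. Fewer than $S$ graphs are then split, one after another in a fixed order. A crosspoint carries at most $2^L$ parallel edges, so one step of Lemma~\ref{lem:split} takes $2^L$ rounds. All periods together need at most $8\kappa^22^LSP=R$ rounds.

By (\ref{eq:par}), $R\le n/k$, so every large crosspoint has enough cells. Also by (\ref{eq:par}), these rounds take $4DR\le F$ slots.
\end{IEEEproof}

\end{document}
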